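# Sharp Limits on Parameter Tuning in a Viscosity Method for Split Feasibility Problems over Fixed Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much the viscosity algorithm of Suantai, Petrot and Suwannaprapa can be accelerated, on one and the same problem, by changing its step sizes or relaxation parameters. The contraction and the viscosity coefficients $\alpha_n$ are kept fixed, and the coefficients decrease regularly, for instance like $n^{-a}$ with $0<a<1$ or like $c/n$ with $c$ large enough. If one admissible choice of parameters has error $O(\alpha_n^p)$, where $0<p\le1$, then every other choice has error $O(\alpha_n^{p/(4-2p)})$. This exponent is sharp. More precisely, a function $q$ with values in $(0,1]$ occurs as the order of convergence, viewed as a function of one parameter, if and only if it is of Baire class one and $q(\theta')\ge q(\theta)/(4-2q(\theta))$ for all $\theta,\theta'$. Every such function is realized in a finite-dimensional space.

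**Keywords:** split feasibility problem; viscosity method; inverse strongly monotone operator; order of convergence; lower bound

**MSC:** 47H05; 47H09; 47J25; 26A21

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set whose image under a linear operator lies in a second closed convex set. Byrne [2] solved it by the CQ algorithm. Takahashi, Xu and Yao [3] replaced the two sets by the zero set of a maximal monotone operator $B$ and the fixed point set $F(T)$ of a nonexpansive mapping. Suwannaprapa et al. [4] then replaced $B$ by a sum $A+B$, and Zhu et al. [5] added a further fixed point constraint. In 2019, Suantai, Petrot and Suwannaprapa [6] studied the problem of finding

$$x^*\in\Gamma:=\bigcap_{i=1}^NF(S_i)\cap(A+B)^{-1}0\cap L^{-1}F(T).\tag{1}$$

The strongly convergent methods of [5,6] are viscosity iterations in the sense of [7,8]:

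$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Wx_n,\qquad\forall n\in\mathbb N,\tag{2}$$

where $f$ is a contraction. Put $M=L^*(I-T)L$ and $U_i=(1-\kappa_i)I+\kappa_iS_i$. Theorem 2 of [6] states that (2) converges strongly to the point $\bar x=P_\Gamma f(\bar x)$ when

$$W=U_N\cdots U_1J^B_\lambda(I-\lambda A)(I-\gamma M).\tag{3}$$

The algorithm of Zhu et al., with constant step sizes, is the case $N=1$, $\kappa_1=1$ of

$$W=U_N\cdots U_1J^B_\lambda(I-\lambda A-\gamma M).\tag{4}$$

An experiment in [6], run with constant $\alpha_n$, favours (3) over the algorithm of Zhu et al. Further experiments there, on a Mann-type version of (3), suggest that a larger $\gamma$ is better. These observations raise the question of how much such choices can gain on a given problem.

Residual estimates do not answer this question. For suitable $\alpha_n$, one has $\|x_n-Wx_n\|=O(1/n)$ for every nonexpansive $W$ with a fixed point; see Sabach and Shtern [9] and Lieder [10]. Barros et al. [11] recently obtained rates in norm for Halpern iterations under a Hölder error bound. Such upper bounds do not compare the actual speeds of two methods on one problem. Reich and Zalas [12] made a comparison from individual starting points for alternating and simultaneous projections onto two subspaces. We know of no corresponding published result for (2).

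We say that $\{x_n\}$ has *order* $p$ if

$$\lim_{n\to\infty}\frac{\log\|x_n-\bar x\|}{\log\alpha_n}=p.$$

In this paper, under the regularity condition (A7) on $\{\alpha_n\}$ and without any error bound, we prove two results. Theorem 1 converts a rate for one method of the form (3) or (4) into a rate for all the others. Theorem 2 describes all the ways in which an order in $(0,1]$ can depend on one of the parameters $\lambda,\gamma,\kappa_1$ of (3), with $N=1$. The possible functions are exactly the pointwise limits of continuous functions that satisfy

$$q(\theta')\ge\frac{q(\theta)}{4-2q(\theta)},\qquad\forall\theta,\theta'.\tag{5}$$

Thus, when $\alpha_n$ decreases like $c/n$, tuning can reduce an iteration count $\varepsilon^{-(4P-2)+o(1)}$ to $\varepsilon^{-P+o(1)}$ for each $P\ge1$. For $P>1$, no smaller exponent can be reached.

## 2. Preliminaries

All Hilbert spaces are real. We write $J^B_\lambda=(I+\lambda B)^{-1}$ for the resolvent, $P_\Gamma$ for the metric projection, and $\ell(s)=\log(1/s)$. The letters $c,C$ denote positive constants that may change from line to line.

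A mapping $G$ is *$b$-inverse strongly monotone* ($b$-ism) if

$$\langle Gx-Gy,x-y\rangle\ge b\|Gx-Gy\|^2$$

on its domain. The $1$-ism mappings are the firmly nonexpansive ones. A function is *of Baire class one* if it is the pointwise limit of a sequence of continuous functions.

**Lemma 1** (see [13], Chapter 4)**.** *The following statements hold.*

*(i) $T$ is nonexpansive if and only if $I-T$ is $\frac12$-ism. It is firmly nonexpansive if and only if $I-T$ is $1$-ism.*

*(ii) If $G$ is $b$-ism and $0<a\le2b$, then $I-aG$ is nonexpansive. If also $G0=0$, then*
$$\|y\|^2-\|y-aGy\|^2\ge a(2-a/b)\langle Gy,y\rangle.$$

*(iii) If $G_i$ is $b_i$-ism and $a_i>0$, then $a_1G_1+a_2G_2$ is $(a_1/b_1+a_2/b_2)^{-1}$-ism.*

*(iv) If $T$ is nonexpansive and $L\neq0$ is bounded and linear, then $L^*(I-T)L$ is $1/(2\|L\|^2)$-ism.*

**Lemma 2.** *A $K$-ism mapping from a subset of a Hilbert space $H$ into $H$ extends to a $K$-ism mapping on $H$.*

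**Proof.** The mapping $G$ is $K$-ism exactly when $2KG-I$ is nonexpansive. Apply Kirszbraun's extension theorem [14]. □

Prescribing some values of an operator and then extending it is a device used by Genel and Lindenstrauss [15]. It was developed systematically in [16].

**Lemma 3.** *Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing, with $\alpha_n\to0$ and*

$$\nu:=\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<\infty.\tag{6}$$

*Then $\sum_n\alpha_n=\infty$ and $\alpha_n/\alpha_{n+1}\le1+(\nu+o(1))\alpha_n$. Moreover, suppose that $a_n\ge0$, $\psi_n>0$, $k>\nu$ and $b\ge0$ satisfy*

$$\frac{\psi_n}{\psi_{n+1}}\le1+(\nu+o(1))\alpha_n,\qquad a_{n+1}\le(1-k\alpha_n)a_n+(b+o(1))\alpha_n\psi_n.$$

*Then $\limsup_n a_n/\psi_n\le b/(k-\nu)$.*

**Proof.** The first two assertions follow directly from (6). Let $0<\varepsilon<k-\nu$ and $d_n=a_n/\psi_n-(b+\varepsilon)/(k-\nu-\varepsilon)$. For large $n$, we have $d_{n+1}\le(1-(k-\nu-\varepsilon)\alpha_n)d_n$. Hence $\limsup_n d_n\le0$, and we let $\varepsilon\to0$. □

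Derivatives of locally Lipschitz functions are understood almost everywhere on each line parallel to a coordinate axis.

**Lemma 4.** *Let $\Theta$ be an interval and let $q:\Theta\to[a,b]\subset[0,1]$ be of Baire class one. There exist $s_0\in(0,1)$ and a locally Lipschitz function $\hat q:\Theta\times(0,s_0]\to[a,b]$ such that*

$$\lim_{s\to0}\hat q(\theta,s)=q(\theta),\qquad|\partial_\theta\hat q|\le\ell(s),\qquad|s\partial_s\hat q|=o(1/\ell(s)).$$

*The last estimate holds as $s\to0$, uniformly in $\theta$.*

**Proof.** Truncate a sequence of continuous approximations of $q$ to $[a,b]$, and approximate its members uniformly on compact intervals exhausting $\Theta$. This gives Lipschitz functions $q_j:\Theta\to[a,b]$, $j\ge0$, converging pointwise to $q$.

Choose $s_j\downarrow0$ so that $\ell(s_j)$ exceeds the Lipschitz constants of $q_j$ and $q_{j+1}$, and $\log\ell(s_{j+1})-\log\ell(s_j)\ge j+1$. Set $\hat q(\cdot,s_j)=q_j$ and interpolate linearly in the variable $\log\ell(s)$. On $[s_{j+1},s_j]$, we then have $|\partial_\theta\hat q|\le\ell(s)$ and $|s\partial_s\hat q|\le1/((j+1)\ell(s))$. □

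## 3. Main Results

We work under the following assumptions, of which (A1)–(A6) describe the setting of [6].

(A1) $A:H_1\to H_1$ is $\beta$-ism.

(A2) $B:H_1\to2^{H_1}$ is maximal monotone.

(A3) $L:H_1\to H_2$ is bounded, linear and nonzero.

(A4) $T:H_2\to H_2$ is nonexpansive.

(A5) $S_1,\dots,S_N:H_1\to H_1$ are nonexpansive, and $\Gamma\ne\emptyset$.

(A6) $f:H_1\to H_1$ is $\eta$-Lipschitz, where $\eta\in(0,1)$.

(A7) $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$, and the number in (6) satisfies $\nu\le(1-\eta)/2$.

Condition (A7) holds for $\alpha_n=(n+1)^{-a}$ with $0<a<1$, and for $\alpha_n=c/(n+c)$ with $c\ge2/(1-\eta)$. It implies the conditions on $\{\alpha_n\}$ in [6, Theorem 2].

We call $W$ *admissible* if it has the form (3) or (4), for any enumeration of the $S_i$, with

$$0<\lambda<\beta,\qquad0<\gamma<\|L\|^{-2},\qquad\kappa_1,\dots,\kappa_{N-1}\in(0,1),\qquad\kappa_N\in(0,1].$$

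For (4), we also require $\lambda/(2\beta)+\gamma\|L\|^2<1$. Every admissible $W$ is nonexpansive, by Lemma 1, and fixes each point of $\Gamma$. Throughout, $\bar x$ is the unique fixed point of $P_\Gamma f$.

### 3.1. A Comparison Theorem

In this subsection we move the origin of $H_1$ to $\bar x$. Consider the monotone operators

$$M_1=M,\qquad M_2=A-A\bar x,\qquad M_3=B+A\bar x,\qquad M_{3+i}=I-S_i.$$

They do not depend on $W$, and each has a zero at the origin.

**Lemma 5.** *Let $W$ be admissible. There are constants $c_i>0$ and $C$ with the following property. For every $x\in H_1$, there exist $y_i$ and $g_i\in M_iy_i$, $1\le i\le N+3$, such that $x-Wx=\sum_ic_ig_i$ and*

$$\sum_i\big(\langle g_i,y_i\rangle+\|g_i\|^2+\|y_i-x\|^2\big)\le C\big(\|x\|^2-\|Wx\|^2+\|x-Wx\|^2\big).\tag{7}$$

*All terms on the left are nonnegative. If $\kappa_N<1$, the term $\|x-Wx\|^2$ can be omitted.*

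**Proof.** Since $J^B_\lambda(v-\lambda A\bar x)=J_\lambda^{M_3}v$, we may replace $A,B$ by $M_2,M_3$ in (3) and (4). The evaluation of $Wx$ then consists of forward steps $y_i\mapsto y_i-c_ig_i$ and one resolvent step $y_3+c_3g_3\mapsto y_3$. Here the $c_i$ are the parameters of $W$. In (4), the first two steps are taken together at $y_1=y_2=x$. Consequently,

$$x-Wx=\sum_ic_ig_i,\qquad\|y_i-x\|\le\sum_jc_j\|g_j\|.$$

No step increases the squared norm, and the total decrease is $D=\|x\|^2-\|Wx\|^2$. The resolvent step contributes $2\lambda\langle g_3,y_3\rangle+\lambda^2\|g_3\|^2$. By Lemma 1, each forward step contributes at least $c(\langle g_i,y_i\rangle+\|g_i\|^2)$, and the joint step in (4) contributes at least the sum of two such terms. The only exception is the last step when $\kappa_N=1$.

If $(y,g)$ belongs to that step, the bounds already obtained give

$$\|g\|\le\|x-Wx\|+C\sqrt D,\qquad2\langle g,y\rangle\le D+\|g\|^2.$$

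This proves (7). □

Let $\rho:(0,1]\to(0,\infty)$ be nondecreasing, with $\rho(s)/s$ nonincreasing. Then $s\mapsto s^2/\rho(s)$ is continuous, strictly increasing, and tends to zero with $s$. We can therefore define $\rho^*$ near zero by

$$\rho^*\big(s^2/\rho(s)\big)=\rho(s).$$

**Theorem 1.** *Assume (A1)–(A7), and let $\rho$ be as above. Let $\{x_n\}$ and $\{x_n'\}$ be generated by (2) with admissible mappings $W$ and $W'$ for the same data, the same $f$ and $\{\alpha_n\}$, and arbitrary starting points. If $\|x_n-\bar x\|=O(\rho(\alpha_n))$, then*

$$\|x_n'-\bar x\|^2=O(\rho^*(\alpha_n)).$$

*In particular, for $0<p\le1$,*

$$\|x_n-\bar x\|=O(\alpha_n^p)\quad\Longrightarrow\quad\|x'_n-\bar x\|=O\big(\alpha_n^{p/(4-2p)}\big).\tag{8}$$

**Proof.** Recall that $\bar x=0$. Put $h=f(0)$ and $w_n=Wx_n$. Primes denote the corresponding quantities for the second sequence.

First, we derive an energy inequality. Induction gives $\|x_n\|\le\max\{\|x_1\|,\|h\|/(1-\eta)\}$. It follows that

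$$\|x_{n+1}-x_n\|\le(1-(1-\eta)\alpha_n)\|x_n-x_{n-1}\|+C(\alpha_{n-1}-\alpha_n).$$

The last term is $O(\alpha_n^2)$. Lemma 3 with $\psi_n=\alpha_n$ gives $\|x_{n+1}-x_n\|=O(\alpha_n)$, and hence

$$\|x_n-w_n\|=O(\alpha_n).\tag{9}$$

Set $E_n=\|x_n\|^2-\|w_n\|^2+\alpha_n^2$, and let $y_{n,i},g_{n,i}$ be given by Lemma 5 at $x_n$. Then

$$\langle g_{n,i},y_{n,i}\rangle+\|g_{n,i}\|^2+\|y_{n,i}-x_n\|^2+\|x_n-w_n\|^2\le CE_n.\tag{10}$$

By boundedness and (10),

$$\langle f(x_n)-w_n,w_n\rangle\le\langle h,x_n\rangle-(1-\eta)\|x_n\|^2+C\sqrt{E_n}.$$

Expanding the squared norm of $x_{n+1}=w_n+\alpha_n(f(x_n)-w_n)$ and using Young's inequality, we obtain

$$\|x_{n+1}\|^2\le(1-2(1-\eta)\alpha_n)\|x_n\|^2-\tfrac12E_n+2\alpha_n\langle h,x_n\rangle+C\alpha_n^2.\tag{11}$$

Both (10) and (11) also hold for the second sequence.

Next, we use the assumed rate. For small $s>0$, let $n_0$ be the first index with $\alpha_{n_0}\le s$, and let $\mathcal I$ consist of the $\lceil1/s\rceil$ consecutive indices starting at $n_0$. By (A7), we have $s/3\le\alpha_n\le s$ on $\mathcal I$. Thus

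$$a_s:=\sum_{n\in\mathcal I}\alpha_n\in[1/3,2].$$

Also, $\|x_n\|\le C\rho(s)$ for $n\ge n_0$, and $s\le\rho(s)/\rho(1)$. Summing (11) and (2) over $\mathcal I$ gives, respectively,

$$\sum_{n\in\mathcal I}E_n\le C\rho(s),\qquad\Big\|a_sh-\sum_{n\in\mathcal I}\sum_ic_ig_{n,i}\Big\|\le C\rho(s).\tag{12}$$

For $n\in\mathcal I$ and any $k$, the monotonicity of $M_i$ yields

$$\langle g_{n,i},y'_{k,i}\rangle\le\langle g_{n,i},y_{n,i}\rangle+\langle g'_{k,i},y'_{k,i}\rangle+\|g'_{k,i}\|\,\|y_{n,i}\|.$$

Since $\|y_{n,i}\|\le C(\rho(s)+\sqrt{E_n})$, inequality (10) for both sequences gives

$$\langle g_{n,i},x_k'\rangle\le C\Big(E_n+E'_k+\rho(s)\sqrt{E_k'}\Big).$$

We multiply by $c_i$, sum, and use (12) together with the boundedness of $\{x_k'\}$. The result is

$$\langle h,x_k'\rangle\le C_1\Big(\rho(s)+\frac{E_k'}s+\frac{\rho(s)}s\sqrt{E_k'}\Big),\tag{13}$$

with $C_1$ independent of $k$ and of the small number $s$.

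Finally, we choose $s$. For large $k$, define $s_k$ by $s_k^2/\rho(s_k)=\alpha_k$. Then $\alpha_k\le s_k/\rho(1)\le C\rho(s_k)$. Take $s=Rs_k$, where the constant $R\ge1$ is so large that $2C_1\alpha_k/s\le1/4$. We have $\rho(s)\le R\rho(s_k)$ and

$$2C_1\alpha_k\frac{\rho(s)}s\sqrt{E_k'}\le\frac14E_k'+C\alpha_k^2\frac{\rho(s_k)^2}{s_k^2}=\frac14E_k'+C\alpha_k\rho(s_k).$$

Inserting (13) into (11) for the second sequence therefore gives

$$\|x'_{k+1}\|^2\le(1-2(1-\eta)\alpha_k)\|x_k'\|^2+C\alpha_k\rho^*(\alpha_k).$$

The quotient $\rho^*(\alpha_k)/\alpha_k=(\rho(s_k)/s_k)^2$ is nondecreasing in $k$. Hence Lemma 3 applies with $\psi_k=\rho^*(\alpha_k)$ and proves the assertion. For $\rho(s)=s^p$, we have $\rho^*(t)=t^{p/(2-p)}$, which gives (8). □

Inequality (13) plays the role of a variational source condition in regularization theory. See [17] for such conditions for monotone operators, and [18] for a converse result that relates them to attained rates.

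**Remark 1.** Theorem 1 remains valid when the form, the enumeration and the parameters of $W$ and $W'$ change with $n$, provided that the parameters of each form stay in a compact subset of its admissible region with $\kappa_N<1$. Indeed, Lemma 5 then gives (10) with a uniform constant and without (9). The constancy of $W$ was used only to prove (9).

**Remark 2.** From (2), we have $\alpha_n\|f(\bar x)-\bar x\|\le\|x_{n+1}-\bar x\|+\|x_n-\bar x\|$. Thus an order larger than one is impossible unless $f(\bar x)=\bar x$.

### 3.2. A Characterization of the Orders of Convergence

We now take $N=1$, write $S=S_1$ and $\kappa=\kappa_1$, and normalize $\beta=\|L\|=1$. This normalization can always be achieved by rescaling the data and the step sizes. Select one of $\lambda,\gamma,\kappa$, call it $\theta$, and fix the other two. The range of $\theta$ is $\Theta=(0,1)$ for $\lambda$ and $\gamma$, and $\Theta=(0,1]$ for $\kappa$.

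**Theorem 2.** *Let $\eta\in(0,1)$ and let $\{\alpha_n\}$ satisfy (A7). For a function $q:\Theta\to(0,1]$, the following statements are equivalent.*

*(i) There are data satisfying (A1)–(A6), and a starting point, such that algorithm (2)–(3) has order $q(\theta)$ for every $\theta\in\Theta$.*

*(ii) The function $q$ is of Baire class one and satisfies (5).*

*When (ii) holds, one can take $H_1=H_2=\mathbb R^d$, with $d$ depending only on $\sup q$, together with $L=I$, $B=0$, a constant $f$, and firmly nonexpansive $S$ and $T$. The same data then work for every starting point and every sequence satisfying (A7).*

We first construct the operators. Suppose that (ii) holds and put $p=\sup q$. Then $q$ takes values in $[p/(4-2p),p]$. Let $\hat q$ be given by Lemma 4 for this interval.

We work on $\Omega=\Theta\times(0,s_0]$, write $\ell=\ell(s)$, and decrease $s_0$ whenever necessary. The constants $c,C$ do not change when $s_0$ is decreased.

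**Scalar functions.** Define

$$t=s^{\max\{1,\,p/(2\hat q)\}},\qquad\sigma=s^p\ell^5,\qquad\zeta=t^{\hat q}+s^p\ell^{11}.$$

In the algorithm, $t$ will be the viscosity coefficient and $\zeta$ the size of the error. Since $t^{\hat q}=s^{\max\{\hat q,p/2\}}$, we have

$$s^{2-p}\le t\le s,\qquad s^p\le t^{\hat q}\le s^{p/2}.\tag{14}$$

Lemma 4 gives, uniformly in $\theta$ as $s\to0$,

$$\begin{gathered}1-o(1)\le s\partial_s\log t\le3,\qquad0\le s\partial_s\log\zeta\le1+o(1),\\ p/2\le s\partial_s\log\sigma\le1,\qquad|\partial_\theta\log t|+|\partial_\theta\log\zeta|\le C\ell^2.\end{gathered}\tag{15}$$

**Vector functions.** Put $\xi=1+p/8$, so that $(2-p/2)\xi^2<2$. Choose a smooth function $\chi:\mathbb R\to[0,1]$, compactly supported in $(1,2)$ and equal to one on $[\xi,(2-p/2)\xi^2]$. For $j\ge0$, set

$$\ell_j=\xi^j,\qquad\Lambda_j=e^{-\ell_j},\qquad\chi_j(s)=\chi(\ell(s)/\ell_j).$$

On the support of $\chi_j$, we have

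$$s<\Lambda_j<\sqrt s,\qquad\ell/2<\ell_j<\ell.\tag{16}$$

Let $m$ be the least integer with $\xi^m\ge6/p$. Let $v_0,v_1,\dots$ run periodically through an orthonormal basis of $\mathbb R^m$. Define two functions with values in $\mathbb R^{2m}$ by

$$\Phi=\sum_j\chi_j(s)\big(s\,v_j,\ ts^{p-1}\Lambda_j^{1-p}v_j\big),\qquad\Psi=\sum_j\ell_j^{10}\chi_j(s)\big(ts^{p-1}v_j,\ s\Lambda_j^{p-1}v_j\big).$$

For each $s$, at most $m$ indices satisfy (16).

In $H_1=\mathbb R\times\mathbb R\times\mathbb R^{2m}\times\mathbb R^{2m}$, put $u=(1,0,0,0)$ and

$$\begin{aligned}y&=\big(\sigma,\ \zeta,\ (1+\theta)\Psi,\ -\theta(1+\theta)\Psi\big),\\ g&=\big(t/2,\ 0,\ \theta\Phi,\ \Phi\big),\\ b&=t(u-y)-\theta g.\end{aligned}\tag{17}$$

The last two blocks contribute nothing to $\langle g,y\rangle$. Between different values of $\theta$, however, they supply the monotonicity that allows $t$ and $\zeta$ to vary rapidly with $\theta$.

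**Lemma 6.** *Let $K\ge1$. If $s_0$ is small enough, there are $K$-ism mappings $G_0,G_1,G_2:H_1\to H_1$ that vanish at the origin and satisfy*

$$G_0y=g,\qquad G_1(y+b)=b,\qquad G_2(y-\theta g)=b\qquad\text{on }\Omega.$$

**Proof.** Take $(\theta,s),(\theta',s')\in\Omega$ with $s\le s'$. A prime denotes evaluation at the second point, and $\Delta R=R'-R$. Put

$$\omega=1-\frac s{s'},\qquad\delta=\min\{1,\ell^2|\theta'-\theta|\},\qquad\bar t=\max\{t,t'\},\qquad\mathcal N=\bar t\,\sigma'(\omega+\delta)^2.$$

*Step 1: upper bounds.* Write $R\preceq w$ if

$$\|R\|+\|s\partial_sR\|+\ell^{-2}\|\partial_\theta R\|\le Cw\quad\text{on }\Omega.$$

By (14) and (16), on the support of $\chi_j$,

$$\max\{t,\ s,\ ts^{p-1}\Lambda_j^{1-p}\}\le\sqrt{ts^p},\qquad\max\{ts^{p-1},\ s\Lambda_j^{p-1}\}\le s^p.$$

Together with (15) and $|s\partial_s\chi_j|\le C$, this gives

$$\Phi,\ g,\ \theta g,\ b\preceq\sqrt{ts^p},\qquad\Psi\preceq s^p\ell^{10},\qquad y\preceq s^{p/2},\qquad ty\preceq ts^{p/2}.\tag{18}$$

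If $R\preceq t^as^e$ with fixed $a,e\ge0$, then $\|\Delta R\|\le C\bar t^{\,a}(s')^e(\omega+\delta)$. When $\omega\ge1/2$ or $\delta=1$, this is the triangle inequality. Otherwise, integrate along the two segments through $(\theta',s)$, on which $t$ is at most $C\bar t$ by (15). Hence

$$\|\Delta g\|^2+\|\Delta(\theta g)\|^2+\|\Delta b\|^2+\|\Delta(ty)\|\,\|\Delta y\|\le C\ell(s_0)^{-5}\mathcal N.\tag{19}$$

In Steps 2–4 we prove the lower bounds

$$\langle\Delta g,\Delta y\rangle\ge c\mathcal N,\qquad\langle\Delta(tu-\theta g),\Delta y\rangle\ge c\mathcal N.\tag{20}$$

*Step 2: an identity.* Let $Z=\langle\Phi,\Psi'\rangle$ and $\tilde Z=\langle\Phi',\Psi\rangle$. By (17), the two inner products in (20) equal, respectively,

$$\begin{aligned}&\Delta(t/2)\,\Delta\sigma+(\theta'-\theta)\big[(1+\theta')Z-(1+\theta)\tilde Z\big],\\ &\Delta\big((1-\theta/2)t\big)\,\Delta\sigma+(\theta'-\theta)\big[\theta'(1+\theta)\tilde Z-\theta(1+\theta')Z\big].\end{aligned}\tag{21}$$

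Let $\phi$ denote either $t/2$ or $(1-\theta/2)t$, so that $t/2\le\phi\le t$.

Suppose that $s>(s')^{3/p}$. If $\chi_j(s)\chi_k(s')\ne0$, then (16) and the choice of $m$ give $|j-k|<m$. Thus either $j=k$ or $v_j\perp v_k$. It follows that

$$Z=\tilde Z=\big(st'(s')^{p-1}+s'ts^{p-1}\big)\sum_j\ell_j^{10}\chi_j(s)\chi_j(s')\ge0.\tag{22}$$

Both expressions in (21) then have the form

$$\Delta\phi\,\Delta\sigma+(\theta'-\theta)^2Z.\tag{23}$$

If instead $s\le(s')^{3/p}$, then (18) gives $|Z|+|\tilde Z|\le Cs^p\ell^{10}\le Cs^{2p/3}\le C(s')^2$. In all cases, therefore, the expressions in (21) are at least $\Delta\phi\,\Delta\sigma-C(s')^2$.

We also note from (15) that

$$\tfrac p2\sigma'\omega\le\Delta\sigma\le\sigma'\omega.\tag{24}$$

*Step 3: the case $s<(s')^{2-p/2}$.* By (14), we have $t\le s\le t'(s')^{p/2}$. For small $s_0$, it follows that $\bar t=t'$, $\Delta\phi\ge t'/4$ and $\omega\ge1/2$. Thus $\Delta\phi\,\Delta\sigma\ge ct'\sigma'$. Since $(s')^2\le\ell(s_0)^{-5}t'\sigma'$ and $\mathcal N\le4t'\sigma'$, we obtain (20).

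*Step 4: the case $(s')^{2-p/2}\le s\le s'$.* Here (22) and (23) apply. Choose $j$ with $\ell(s')/\ell_j\in[\xi,\xi^2)$. Then $\chi_j(s)=\chi_j(s')=1$, and (22) yields

$$Z\ge c\ell^5\sigma'\big((1-\omega)t'+t\big).$$

Passing through the point $(\theta',s)$ and using (15), we also get $\Delta\phi\ge ct'\omega-Ct\delta$. By (24), expression (23) is therefore at least

$$\sigma'\Big[ct'\omega^2-Ct\delta\omega+c\ell\delta^2\big(t+(1-\omega)t'\big)\Big].\tag{25}$$

Either $\delta=1$, or (15) gives $t\le Ct(\theta',s)\le Ct'$. In both cases,

$$t\omega^2\le C(t'\omega^2+t\delta^2).\tag{26}$$

Use $t\delta\omega\le\varepsilon t\omega^2+\varepsilon^{-1}t\delta^2$ with a small fixed $\varepsilon$, apply (26), and then take $\ell(s_0)$ large. This absorbs the negative term in (25) and leaves at least

$$c\sigma'\big[t'\omega^2+t\delta^2+(1-\omega)t'\delta^2\big].$$

The bracket controls $t\omega^2$ by (26). It controls $t'\delta^2$ because $\delta\le1$ and $\omega^2+1-\omega\ge3/4$. This proves (20).

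*Step 5: extension.* Since $b=(tu-\theta g)-ty$, inequalities (19) and (20) give, for small $s_0$,

$$\begin{gathered}\langle\Delta g,\Delta y\rangle\ge K\|\Delta g\|^2,\qquad\langle\Delta b,\Delta(y+b)\rangle\ge K\|\Delta b\|^2,\\ \langle\Delta b,\Delta(y-\theta g)\rangle\ge K\|\Delta b\|^2.\end{gathered}$$

The three prescriptions in the lemma therefore define single-valued $K$-ism mappings, and Lemma 2 extends them to $H_1$. As $s\to0$, the vectors $y,g,b$ tend to zero. By continuity, the extensions vanish at the origin. □

**Proof of Theorem 2.** Assume (i). Each iterate $x_n$ depends continuously on $\theta$, and $\bar x$ does not depend on $\theta$. Hence $q$ is the pointwise limit of the continuous functions

$$\theta\mapsto\frac{\log(\|x_n-\bar x\|+\alpha_n^2)}{\log\alpha_n}.$$

For $0<p<q(\theta)$, the error at the parameter $\theta$ is $O(\alpha_n^p)$. By (8), we have $q(\theta')\ge p/(4-2p)$. Letting $p\uparrow q(\theta)$ gives (5).

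Conversely, assume (ii). Apply Lemma 6 with $K$ at least as large as the reciprocals of the two fixed parameters. Take $H_2=H_1$, $L=I$, $B=0$ and $f\equiv u$. Choose the remaining data, and an auxiliary function $z$ on $\Omega$, as follows.

| $\theta$ | $A$ | $T$ | $S$ | Resulting $W$ | $z$ |
|---|---|---|---|---|---|
| $\kappa$ | $G_1/\lambda$ | $I$ | $I-G_0$ | $(I-\theta G_0)(I-G_1)$ | $y+b$ |
| $\lambda$ | $G_0$ | $I-G_1/\gamma$ | $I$ | $(I-\theta G_0)(I-G_1)$ | $y+b$ |
| $\gamma$ | $G_2/\lambda$ | $I-G_0$ | $I$ | $(I-G_2)(I-\theta G_0)$ | $y$ |

In each row the data do not depend on $\theta$, the mappings $A,S,T$ are firmly nonexpansive, and $0\in\Gamma$. Lemma 6 and (17) give

$$z-Wz=b+\theta g=t(u-y).\tag{27}$$

For $v\in\Gamma$, the monotonicity of $I-W$ implies $\langle u-y,z-v\rangle\ge0$. Letting $s\to0$ gives $\langle u,v\rangle\le0$. Hence $\bar x=P_\Gamma u=0$.

Next, we show that the iterates follow $z$. Fix $\theta$. By (14) and (15), for large $n$ there is a unique $s_n$ with $t(\theta,s_n)=\alpha_n$. Moreover, $s_n\to0$, and Lemma 3 gives

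$$0\le\log(s_n/s_{n+1})\le(\nu+o(1))\alpha_n.$$

Let $z_n,\zeta_n$ be the values at $(\theta,s_n)$. By (18), we have $z-(0,\zeta,0,0)\preceq s^p\ell^{10}$, and $s^p\ell^{10}=o(\zeta)$. Using (15), we obtain

$$\begin{gathered}\|z_n\|=(1+o(1))\zeta_n,\qquad\zeta_n/\zeta_{n+1}\le1+(\nu+o(1))\alpha_n,\\ \|z_n-z_{n+1}\|\le(\nu+o(1))\alpha_n\zeta_n.\end{gathered}$$

By (27),

$$\|tu+(1-t)Wz-z\|=\|t(y-z)+t^2(u-y)\|=O(ts^p)=o(t\zeta).$$

Since $W$ is nonexpansive, every sequence generated by (2) thus satisfies

$$\|x_{n+1}-z_{n+1}\|\le(1-\alpha_n)\|x_n-z_n\|+(\nu+o(1))\alpha_n\zeta_n.$$

Condition (A7) gives $\nu<1/2$. Hence, by Lemma 3,

$$\limsup_{n\to\infty}\frac{\|x_n-z_n\|}{\zeta_n}\le\frac\nu{1-\nu}<1.$$

It follows that $c\zeta_n\le\|x_n\|\le C\zeta_n$ for large $n$.

Finally, (14) gives

$$\alpha_n^{\hat q(\theta,s_n)}\le\zeta_n\le2\big(\log(1/\alpha_n)\big)^{11}\alpha_n^{\hat q(\theta,s_n)}.$$

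Since $\hat q(\theta,s_n)\to q(\theta)$, the order is $q(\theta)$. The dimension $d=4m+2$ depends only on $p$, and the data were chosen independently of $x_1$ and $\{\alpha_n\}$. □

## 4. Some Deduced Results

We keep (A7) and the normalization of Section 3.2. The first consequence determines the possible outcomes of an asymptotic comparison between the algorithms of [6] and [5].

**Corollary 1.** *Fix $\lambda,\gamma,\kappa\in(0,1)$ with $\lambda/2+\gamma<1$, and let $p_1,p_2\in(0,1]$. There is a problem on which algorithm (2)–(3) has order $p_1$ and the algorithm of Zhu et al. has order $p_2$ if and only if*

$$\frac1{p_2}\le\frac4{p_1}-2\qquad\text{and}\qquad\frac1{p_1}\le\frac4{p_2}-2.$$

*Such a problem can be chosen finite-dimensional. In particular, the possible values of $p_1/p_2$ fill the open interval $(1/4,4)$.*

**Proof.** Necessity follows from (8), as in Theorem 2. For sufficiency, apply Theorem 2 to the relaxation parameter, with $q=p_1$ on $(0,1)$ and $q(1)=p_2$. The problem constructed there has $T=I$. Hence $M=0$, and the algorithm of Zhu et al. coincides with (2)–(3) at relaxation parameter one. The two inequalities force $1/4<p_1/p_2<4$, and any ratio in this interval satisfies them when $p_1,p_2$ are small enough. □

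**Corollary 2.** *Each of the following behaviours of algorithm (2)–(3) occurs on some finite-dimensional problem, for all starting points, when the other two parameters are fixed.*

*(i) The order is $1-\gamma/2$ for every $\gamma\in(0,1)$, so each increase of $\gamma$ lowers the order.*

*(ii) The order is $1/2$ at one prescribed value of $\kappa$ and $1/6$ at all other values. The reverse assignment also occurs.*

*(iii) The order is $1$ at every irrational $\kappa$, and it is $1-1/(2k)$ when $\kappa=j/k$ in lowest terms.*

**Proof.** These functions are upper or lower semicontinuous, and hence of Baire class one. They satisfy (5), because $p/(4-2p)$ is increasing and equals $1/2$ at $p=1$ and $1/6$ at $p=1/2$. Apply Theorem 2. □

## 5. Applications

### 5.1. Variational Inequality Problem

If $B$ is the normal cone operator of a nonempty closed convex set, then $(A+B)^{-1}0$ is the solution set of a variational inequality and $J^B_\lambda$ is a projection. Theorem 1 therefore covers the algorithm of [6, Theorem 4]. Our examples have $B=0$, which is the normal cone operator of the whole space. Thus Theorem 2 and both corollaries remain true within this subclass.

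### 5.2. Split Common Fixed Point Problem

If $B=0$ and $A=I-V$ with $V$ nonexpansive, then (1) is a split common fixed point problem, and Theorem 1 applies with $\beta=1/2$. In our examples, $V=I-A$ is firmly nonexpansive. Thus Theorem 2 and both corollaries hold among split common fixed point problems for three firmly nonexpansive mappings $S,V,T$.

## 6. Conclusions

Under (A1)–(A7), changing the step sizes, the relaxation parameters, or the form (3) or (4) cannot lower an order $p\in(0,1]$ below $p/(4-2p)$, and this bound is attained. Apart from this restriction and membership in the first Baire class, an order in $(0,1]$ can depend on any one parameter of (3) arbitrarily. In particular, neither of the algorithms in [5] and [6] is asymptotically at least as fast as the other on all problems.

The constants in these estimates depend on the problem. The extremal operators are obtained by extension, and we do not claim that they are gradients or projections. The Mann-type algorithm of [6] is not covered by our results.
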